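\documentclass[twocolumn]{autart}

\usepackage{graphicx}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bs}{\mathscr{B}}
\newcommand{\Gen}{\mathcal{A}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\begin{frontmatter}

\title{A Counting Proof of a Stability Criterion for LPV Time-Delay Systems subject to Poissonian Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
LPV systems, Markov jump systems, random delay, mean-square stability, integral quadratic constraints
\end{keyword}

\begin{abstract}
This paper gives a short proof of Zakwan's linear matrix inequality (LMI) criterion, with constant delay weights, for the mean-square stability and the $\mathcal{L}_2$-gain of a linear system whose matrices and delay are driven by a Markov jump parameter. The parameter set is compact, and the system matrices, jump rates and decision variables are continuous. No Lyapunov-Krasovskii functional is needed. We count how often the delay returns to a given instant, and show that the expected count is at most $1+h\bar\lambda(\rho)$, where $h$ bounds the delay and $\bar\lambda(\rho)$ is the jump intensity at that instant. This replaces an invalid estimate in the original proof and improves its factor $1+2h\bar\lambda(\rho)$. The associated state-feedback theorem follows by one substitution. An example shows that the companion criterion with parameter-dependent delay weights is false.
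\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear parameter-varying (LPV) systems whose parameters stay constant between random jumps extend Markov jump linear systems (MJLS) to a continuum of modes. Briat \cite{briat2018} obtained LMI conditions for their stability and performance, and Zakwan \cite{zakwan} added a delay $\tau(\rho)\in[0,h]$ that jumps with the parameter $\rho$. The main result of the latter paper, \cite[Theorem 1]{zakwan}, is a bounded real lemma with constant delay weights $Q$ and $R$. The jumps of the delay enter it through the single term $(1+2h\bar\lambda(\rho))Q$, where $\bar\lambda(\rho)$ is the current jump intensity.

The proof in \cite{zakwan} applies the infinitesimal generator to a Lyapunov-Krasovskii functional. Its inequality (6) bounds an integral of past values of $x^TQx$ by $2h\bar\lambda(\rho)x^T(t)Qx(t)$. This step is invalid, since $x(t)$ can vanish while the integral is positive. The usual treatment of mode-dependent delays in MJLS, see for instance \cite{xu}, cancels that integral by adding a double integral to the functional. It produces the factor $1+h\max\bar\lambda$, which is dominated by the stated one only if $\max\bar\lambda\le2\min\bar\lambda$. For finitely many modes, Briat \cite[Sections 5.7 and 6]{briat2027} recently constructed functionals involving the transition probabilities over a delay interval and proved converse results. We know of no earlier complete proof of \cite[Theorem 1]{zakwan} for general intensities.

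We follow instead the input-output approach to deterministic delays \cite{fridman,kaolincoln,kaorantzer}, in which the delayed signal is estimated only after integration in time. Along a trajectory, the LMI splits into the supply rate and three terms. Two of these are handled by Dynkin's formula and the Cauchy-Schwarz inequality. Our contribution is a counting argument for the third, Lemma \ref{lem:count}. Under the standing assumptions of Section 2, which include the polynomial setting of \cite{briat2018,zakwan}, it proves both conclusions of \cite[Theorem 1]{zakwan} for arbitrary intensities, even with the smaller factor $1+h\bar\lambda(\rho)$.

Section 2 fixes the setting and Section 3 contains the whole proof. The later sections are complements. Section 4 deduces the synthesis result \cite[Theorem 3]{zakwan}. Section 5 shows that the coefficient in Lemma \ref{lem:count} is optimal and that the variant with parameter-dependent weights, \cite[Theorem 2]{zakwan}, is false. Section 6 concludes.

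We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, $\mathbb{S}^n_{>0}$ for the positive definite ones, $\Sym[M]=M+M^T$ and $|x|_M^2=x^TMx$. The Euclidean norm is $|\cdot|$, Lebesgue measure is $\mu$, and $*$ marks a block determined by symmetry.

\section{System Description and Preliminaries}

The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=Ax+A_dy+Bu+Ew,\\
z&=Cx+C_dy+Du+Fw,\\
y(t)&=x(t-\tau(\rho_t)),\qquad x=\phi\ \text{on }[-h,0],
\end{aligned}
\end{equation}
with state $x\in\mathbb{R}^n$, control $u\in\mathbb{R}^{n_u}$, disturbance $w$ and output $z$. All matrices are evaluated at $\rho_t$. The parameter is a right-continuous jump process on a set $\Bs$, Markov with respect to a filtration $(\mathcal{F}_t)$, with generator
\begin{equation}\label{eq:gen}
(\Gen P)(\rho)=\int_\Bs\lambda(\theta,\rho)[P(\theta)-P(\rho)]\,d\theta .
\end{equation}
Put $\bar\lambda(\rho)=\int_\Bs\lambda(\theta,\rho)\,d\theta$, and let $\Ex_\rho$ denote expectation when $\rho_0=\rho$. The time $r$ and the target $\theta$ of the first jump have density $e^{-\bar\lambda(\rho)r}\lambda(\theta,\rho)$, and the process then starts afresh from $\theta$.

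Our \emph{standing assumptions} are as follows. The set $\Bs\subset\mathbb{R}^d$ is compact and $\mu(\Bs)>0$. The rate $\lambda\ge0$, the system matrices and the decision variables in the LMIs are continuous. The delay $\tau:\Bs\to[0,h]$ is Borel, the history $\phi$ is deterministic and continuous, and $w$ is nonanticipative, that is, progressively measurable. In \cite{zakwan} the rate and the decision variables are polynomial, and the regularity of the system matrices is left implicit. These matrices are polynomial in the underlying model \cite{briat2018}.

\begin{definition}
The system is mean-square stable if, for $w\equiv0$ and every $(\phi,\rho_0)$, one has $\Ex|x(t)|^2\to0$ as $t\to\infty$.
\end{definition}

\begin{definition}
Let $\|w\|_{\mathcal{L}_2}^2=\Ex\int_0^\infty|w|^2dt$. The $\mathcal{L}_2$-gain is at most $\gamma$ if $\|z\|_{\mathcal{L}_2}\le\gamma\|w\|_{\mathcal{L}_2}$ whenever $\phi\equiv0$ and $w\in\mathcal{L}_2$.
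\end{definition}

We use two standard facts, for $u\equiv0$ and $w\in\mathcal{L}_2$. Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\max_{[-h,T]}|x|\le c_T\Big(\max|\phi|+\int_0^T|w|\,dt\Big)
\end{equation}
with $c_T$ deterministic, so all signals are square integrable over finite horizons. For continuous $P:\Bs\to\mathbb{S}^n$, Dynkin's formula reads
\begin{multline}\label{eq:dynkin}
\Ex\int_0^T\big(2x^TP\dot x+x^T(\Gen P)x\big)dt\\
=\Ex\big[x^T(T)P(\rho_T)x(T)\big]-\phi^T(0)P(\rho_0)\phi(0).
\end{multline}
The delay plays no role in this formula. It results from integrating the martingale $P(\rho_t)-\int_0^t(\Gen P)(\rho_s)ds$ (see \cite{davis}) by parts against the adapted, absolutely continuous process $xx^T$.

\section{Stability and Performance Analysis}

\subsection{Energy of a Delayed Signal}

\begin{lemma}\label{lem:count}
Let $f\ge0$ be a progressively measurable process, extended by zero to negative times. Then
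\[
\Ex\!\int_0^\infty\! f(t-\tau(\rho_t))\,dt\le
\Ex\!\int_0^\infty\!\big(1+h\bar\lambda(\rho_s)\big)f(s)\,ds .
\]
\end{lemma}
{\it Proof:}
For $s\in\mathbb{R}$, count the times at which the delay reads the instant $s$:
\[
N(s)=\#\{t\ge0:\ t-\tau(\rho_t)=s\}.
\]
Between jumps, $t\mapsto t-\tau(\rho_t)$ is a translation. Hence, on every path and for every Borel $g\ge0$,
\begin{equation}\label{eq:change}
\int_0^\infty g(t-\tau(\rho_t))\,dt=\int_{\mathbb{R}}g(s)N(s)\,ds .
\end{equation}
Negative instants can be read only while $t<h$. Taking for $g$ the indicator of $(-\infty,0)$ therefore gives
\begin{equation}\label{eq:past}
\int_0^\infty N(-r)\,dr\le h .
\end{equation}
The instant $0$ is read at most once before the first jump. If that jump occurs at time $r$, then the instant $0$ is the instant $-r$ of the restarted process. By \eqref{eq:past},
\begin{align*}
\Ex_\rho N(0)&\le1+\int_\Bs\lambda(\theta,\rho)\int_0^\infty\! e^{-\bar\lambda(\rho)r}\,\Ex_\theta N(-r)\,dr\,d\theta\\
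&\le1+h\bar\lambda(\rho).
\end{align*}
An instant $s\ge0$ is read only at times $t\ge s$, so $N(s)$ equals $N(0)$ for the path shifted by $s$. The Markov property yields $\Ex[N(s)\,|\,\mathcal{F}_s]\le1+h\bar\lambda(\rho_s)$. Now put $g=f$ in \eqref{eq:change}, take expectations, and use that $f(s)$ is $\mathcal{F}_s$-measurable. \hfill$\square$

\subsection{Stability Result Using Constant Delay Weights}

The case $\nu=2$ of the next statement is \cite[Theorem 1]{zakwan}. The case $\nu=1$ has a weaker hypothesis.

\begin{theorem}\label{thm:main}
Under the standing assumptions, let $\nu\ge1$, $\delta(\rho)=1+\nu h\bar\lambda(\rho)$ and $\gamma>0$. Suppose that $P:\Bs\to\mathbb{S}^n_{>0}$, $Z:\Bs^2\to\mathbb{S}^n$ and constant $Q,R\in\mathbb{S}^n_{>0}$ satisfy $\int_\Bs Z(\theta,\rho)d\theta=0$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\Lambda&PA_d+R&PE&C^T&hA^TR\\
{*}&-Q-R&0&C_d^T&hA_d^TR\\
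{*}&*&-\gamma^2I&F^T&hE^TR\\
{*}&*&*&-I&0\\
{*}&*&*&*&-R
\end{bmatrix}\prec0
\end{equation}
for all $\theta,\rho\in\Bs$, where omitted arguments equal $\rho$ and
\begin{align*}
\Lambda={}&\Sym[PA]+\mu(\Bs)\lambda(\theta,\rho)[P(\theta)-P(\rho)]\\
&+Z(\theta,\rho)+\delta Q-R .
\end{align*}
Then \eqref{eq:sys}--\eqref{eq:gen} with $u\equiv0$ is mean-square stable and has $\mathcal{L}_2$-gain at most $\gamma$.
\end{theorem}
{\it Proof:}
Average \eqref{eq:lmi} over $\theta\in\Bs$. This replaces $\Lambda$ by $\Sym[PA]+\Gen P+\delta Q-R$. By compactness, the averaged matrix is $\preceq-\varepsilon I$ for some $\varepsilon>0$ and all $\rho$. Evaluating its quadratic form at $\col(x,y,w,z,h\dot x)$ along a solution gives
\begin{equation}\label{eq:split}
J_P+J_Q+J_R+|z|^2-\gamma^2|w|^2\le-\varepsilon(|x|^2+|y|^2),
\end{equation}
where
\begin{align*}
J_P&=2x^TP\dot x+x^T(\Gen P)x,\\
J_Q&=\delta(\rho_t)|x|_Q^2-|y|_Q^2,\\
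J_R&=h^2|\dot x|_R^2-|x-y|_R^2 .
\end{align*}
Suppose that either $\phi\equiv0$ and $w\in\mathcal{L}_2$, or $w\equiv0$. We claim that each of the three terms satisfies $\Ex\int_0^TJ\,dt\ge-c$, where $c$ does not depend on $T$, and $c=0$ if $\phi\equiv0$.

For $J_P$, this follows from \eqref{eq:dynkin} and $P\succ0$.

For $J_Q$, apply Lemma \ref{lem:count} to $f=|x|_Q^2\mathbf{1}_{[0,T]}$. This accounts for all $t\in[0,T]$ except those with $t<\tau(\rho_t)$, which add at most $h\max|\phi|_Q^2$ to $\int_0^T|y|_Q^2dt$.

For $J_R$, the Cauchy-Schwarz inequality gives
\[
|x(t)-y(t)|_R^2\le h\int_{\max(t-h,0)}^t|\dot x(s)|_R^2\,ds
\]
for $t\ge h$, and for all $t\ge0$ if $\phi\equiv0$. The integral of the right side over $[0,T]$ is at most $h^2\int_0^T|\dot x|_R^2ds$. If $w\equiv0$, the times $t<h$ contribute at most a constant, by \eqref{eq:gronwall}. This proves the claim.

Integrating \eqref{eq:split}, taking expectations and letting $T\to\infty$, we obtain
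\[
\|z\|_{\mathcal{L}_2}^2+\varepsilon\big(\|x\|_{\mathcal{L}_2}^2+\|y\|_{\mathcal{L}_2}^2\big)\le\gamma^2\|w\|_{\mathcal{L}_2}^2+3c .
\]
For $\phi\equiv0$ this is the gain bound. For $w\equiv0$ it shows that $x$, $y$ and hence $\dot x$ lie in $\mathcal{L}_2$. Thus $\Ex|x(t)|^2$ and its derivative $2\Ex[x^T\dot x]$ are both integrable on $[0,\infty)$, which forces $\Ex|x(t)|^2\to0$. \hfill$\square$

\subsection{Discussion}

The proof uses neither a generator on the space of histories, nor a separate bounded real lemma, nor the result of \cite{peet} through which $Z$ is introduced in \cite{briat2018,zakwan}. It also covers merely continuous $\phi$, for which a functional containing $\dot x$ need not be defined at time zero. The estimate of $J_R$ is the classical one for arbitrarily varying delays \cite{kaolincoln}, and the last step is a form of Barbalat's lemma.

The invalid step in \cite{zakwan} compares past and present values of the state at a fixed time. Lemma \ref{lem:count} instead charges each value $x(s)$ for its future readings. With finitely many modes the charge is $\Ex_iN(0)=\sum_j\mathbb{P}_i[\rho_{\tau(j)}=j]$, a sum of transition probabilities of the kind used in \cite{briat2027}. We never compute these. The bound \eqref{eq:past} holds on every path, however fast the later jumps occur, so only the rate of the first jump matters. This is why the current intensity can be used in place of the largest one.

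\section{Stabilization by State-feedback}

Consider the controller
\begin{equation}\label{eq:control}
u(t)=K(\rho_t)x(t)+K_d(\rho_t)x(t-\tau(\rho_t)).
\end{equation}
For $\nu=2$, the next result is \cite[Theorem 3]{zakwan}. The slack variable and the change of variables are taken from there. An explicit test vector replaces the projection lemma.

\begin{theorem}\label{thm:synth}
Under the standing assumptions, let $\delta$ and $\gamma$ be as in Theorem \ref{thm:main}. Suppose that $\tilde P:\Bs\to\mathbb{S}^n_{>0}$, $\tilde Z:\Bs^2\to\mathbb{S}^n$, $Y,Y_d:\Bs\to\mathbb{R}^{n_u\times n}$ and constant $\tilde Q,\tilde R\in\mathbb{S}^n_{>0}$, $\tilde X\in\mathbb{R}^{n\times n}$ satisfy $\int_\Bs\tilde Z(\theta,\rho)d\theta=0$ and
\begin{equation}\label{eq:synth}
\resizebox{0.41\textwidth}{!}{$
\begin{bmatrix}
-\Sym[\tilde X]&\Upsilon_{12}&\Upsilon_{13}&E&0&\tilde X&h\tilde R\\
{*}&\Upsilon_{22}&\tilde R&0&\Upsilon_{25}&0&0\\
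{*}&*&-\tilde Q-\tilde R&0&\Upsilon_{35}&0&0\\
{*}&*&*&-\gamma^2I&F^T&0&0\\
{*}&*&*&*&-I&0&0\\
{*}&*&*&*&*&-\tilde P&-h\tilde R\\
{*}&*&*&*&*&*&-\tilde R
\end{bmatrix}\prec0$}
\end{equation}
for all $\theta,\rho\in\Bs$, where
\begin{align*}
\Upsilon_{12}&=\tilde P+A\tilde X+BY,\quad\Upsilon_{13}=A_d\tilde X+BY_d,\\
\Upsilon_{25}&=(C\tilde X+DY)^T,\quad\Upsilon_{35}=(C_d\tilde X+DY_d)^T,\\
\Upsilon_{22}&=\mu(\Bs)\lambda(\theta,\rho)[\tilde P(\theta)-\tilde P(\rho)]+\tilde Z(\theta,\rho)\\
&\quad-\tilde P+\delta\tilde Q-\tilde R .
\end{align*}
Then $\tilde X$ is invertible, and \eqref{eq:control} with $K=Y\tilde X^{-1}$ and $K_d=Y_d\tilde X^{-1}$ makes \eqref{eq:sys}--\eqref{eq:gen} mean-square stable with $\mathcal{L}_2$-gain at most $\gamma$.
\end{theorem}
{\it Proof:}
Since $\Sym[\tilde X]\succ0$, the inverse $S=\tilde X^{-1}$ exists. Put $P=S^T\tilde PS$, and define $Q,R,Z$ likewise. Given a nonzero vector $\xi=\col(x,y,w,\zeta,r)$, let
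\[
v=(A+BK)x+(A_d+BK_d)y+Ew,
\]
and evaluate the quadratic form of \eqref{eq:synth} at the nonzero vector
\[
\col\big(S(v+x),Sx,Sy,w,\zeta,Sx,Sr\big).
\]
The first block row and column contribute $2(v+x)^T(Px+hRr)$. The two entries $-\tilde P$, in $\Upsilon_{22}$ and in block $(6,6)$, together with the blocks $-h\tilde R$, contribute $-2x^T(Px+hRr)$. The sum is $2v^T(Px+hRr)$. Adding the remaining terms gives exactly the quadratic form of \eqref{eq:lmi} for the closed loop, evaluated at $\xi$. Hence Theorem \ref{thm:main} applies. \hfill$\square$

\section{Illustrations}

\subsection{Sharpness of the Counting Bound}

Take $\Bs=[0,1]$, $h=1$, $\lambda\equiv\ell>0$ and $\rho_0=0$. Let $\tau=0$ on $[0,\eta]$ and $\tau=1$ on $(\eta,1]$, and let $f$ be the indicator of the period before the first jump. An instant $s$ of that period is read at time $s$, and again at time $s+1$ if $\rho_{s+1}>\eta$. So the left side in Lemma \ref{lem:count} equals
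\[
\big(1+(1-\eta)(1-e^{-\ell})\big)\,\Ex\int_0^\infty f\,ds .
\]
Letting $\eta,\ell\to0$ shows that the coefficient of $h\bar\lambda$ in the lemma cannot be replaced by any constant smaller than $1$.

\subsection{Parameter-dependent Delay Weights}

In \cite[Theorem 2]{zakwan}, $Q$ and $R$ may depend on $\rho$. That statement asks for $\mathcal{Q}:\Bs\to\mathbb{S}^n_{>0}$ and $\hat\lambda>0$ with
\begin{equation}\label{eq:weights}
\begin{aligned}
\int_\Bs\lambda(\theta,\rho)Q(\theta)\,d\theta&\preceq\mathcal{Q}(\rho),\\
\int_\Bs\lambda(\theta,\rho)R(\theta)\,d\theta&\preceq\hat\lambda R(\rho).
\end{aligned}
\end{equation}
Its other hypotheses are those of Theorem \ref{thm:main}, with $\delta Q$ replaced by $Q(\rho)+h\mathcal{Q}(\rho)$, and with $h$ in the last block column of \eqref{eq:lmi} replaced by $(h^2+\hat\lambda h^3/2)^{1/2}$. Condition \eqref{eq:weights} looks only one jump ahead, whereas a large weight may be reached by two jumps within one delay interval.

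\begin{proposition}
There is a system with polynomial data and constant delay that satisfies these hypotheses with polynomial decision variables and is not mean-square stable.
\end{proposition}
{\it Proof:}
Take $\Bs=[0,1]$, $\tau\equiv h=1$ and $\lambda(\theta,\rho)=(1-(\theta-\rho)^2)^2\le1$. For an integer $m\ge1$, let $g_1=\rho^m$, $g_2=(1-\rho)^m$ and $k=m^{5/4}$. With $a>0$ and $\{i,j\}=\{1,2\}$, consider
\[
\dot x_i(t)=a\big(-x_i(t)+k\,g_j(\rho_t)\,x_j(t-1)\big),
\]
all other matrices in \eqref{eq:sys} being zero. We choose first $m$ and then $a$ large.

\emph{Feasibility.} Put
\[
q_i=g_i+m^{-3},\quad\bar q_i=\int_0^1\!\lambda(\theta,\rho)q_i(\theta)d\theta,\quad p_i=2(q_i+\bar q_i).
\]
Choose $Q=\mathrm{diag}(q_i)$, $\mathcal{Q}=\mathrm{diag}(\bar q_i)$, $P=a^{-1}\mathrm{diag}(p_i)$, $R=a^{-3}I$, $\hat\lambda=\gamma=1$ and
\[
Z(\theta,\rho)=(\Gen P)(\rho)-\lambda(\theta,\rho)[P(\theta)-P(\rho)].
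\]
Then \eqref{eq:weights} holds and $Z$ has zero integral in $\theta$. From $\lambda\le4(1-\rho+\theta)^2\le8((1-\rho)^2+\theta^2)$ we get
\[
\bar q_2\le8(1-\rho)^2m^{-1}+17m^{-3}.
\]
Since $\rho^m(1-\rho)^2\le m^{-2}$ and $g_1g_2\le4^{-m}\le m^{-3}$, it follows that $g_1p_2\le54m^{-3}$. By symmetry the same bound holds for $g_2p_1$. Thus $k^2g_jp_i\le1$ for large $m$.

The blocks of the LMI that correspond to $w$ and $z$ decouple. After a Schur complement in the last block, the remaining quadratic form is
\[
\sum_i\Big(2p_ix_i(-x_i+kg_jy_j)+\tfrac12p_ix_i^2-q_jy_j^2\Big)
\]
plus terms that are $O(a^{-1})(|x|^2+|y|^2)$, uniformly in $\rho$ for fixed $m$. Using $2x_ikg_jy_j\le x_i^2+k^2g_j^2y_j^2$, each summand is at most
\[
-\tfrac12p_ix_i^2+(k^2g_j^2p_i-q_j)y_j^2\le-m^{-3}(x_i^2+y_j^2).
\]
Hence the LMI holds for large $a$.

\emph{Lack of stability.} Consider only the paths with exactly two jumps in unit time. Since $\bar\lambda\le1$, the law of $\rho_1$ given $\rho_0=\rho$ dominates the density
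\[
\theta\mapsto\frac1{2e}\int_0^1\lambda(\theta,\sigma)\lambda(\sigma,\rho)\,d\sigma .
\]
This expression is continuous and positive on $[0,1]^2$, so it is at least some $b>0$ that does not depend on $m$ or $a$. For large $m$ and all $t\ge1$, we conclude that
\[
k\,\Ex[g_j(\rho_t)\,|\,\mathcal{F}_{t-1}]\ge\frac{kb}{m+1}\ge1 .
\]
Take $\phi\equiv\col(1,1)$. Both components of $x$ stay positive, so $M(t)=\Ex[x_1(t)+x_2(t)]$ satisfies $\dot M(t)\ge a(M(t-1)-M(t))$ for $t\ge1$. Therefore $M(t)+a\int_{t-1}^tM(s)ds$ is positive and nondecreasing on $[1,\infty)$. It follows that $M(t)$ does not tend to zero, and neither does $\Ex|x(t)|^2\ge M(t)^2/2$. \hfill$\square$

\section{Concluding Remarks}

The analysis and synthesis criteria of \cite{zakwan} with constant delay weights hold under the standing assumptions, and their factor $1+2h\bar\lambda(\rho)$ can be lowered to $1+h\bar\lambda(\rho)$. Beyond standard estimates, the proof needs only the fact that a delay bounded by $h$ spends at most $h$ units of time reading the initial history, applied at the first jump. The analysis criterion with parameter-dependent weights fails. The synthesis condition derived from it, \cite[Theorem 4]{zakwan}, is therefore left without proof, and we make no claim about its validity.

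\end{document}
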